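\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathbb W}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\PP}{\mathscr P}
\newcommand{\OO}{\mathscr O}
\newcommand{\GG}{\mathscr G}
\newcommand{\T}{\mathbf T}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\vv}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{\bf Talagrand Inequality without Contractivity and Application to
Hypoelliptic Stochastic Reaction Diffusion Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a Markov kernel which is Lipschitz in the Wasserstein distance $\W_2$ and
satisfies Talagrand's inequality uniformly in the starting point. By iterating the split
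argument of \cite{BWY,WZ}, we show that the inequality holds uniformly in time once a
fraction $\alpha$ of some power of the kernel has Lipschitz constant at most
$\sqrt\alpha/4$. We apply this to reaction diffusion systems on bounded domains with
polynomial drift, at least cubic damping, and additive noise given by finitely many
Brownian motions under a H\"ormander type condition. In the uniform norm, the invariant
measure satisfies Talagrand's inequality, $\W_2$ contracts exponentially up to a constant
factor, and the inequality holds on the free path space, uniformly in the time horizon,
if and only if it holds for the initial law. The drift need not be monotone or a
gradient. Analogous results hold at every viscosity for the 2D Navier--Stokes equation
with a particular bounded random force on four modes.
\end{abstract}

\section{Introduction}

Let $\PP(E)$ be the set of probability measures on a Polish space $(E,\rho)$. For
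$\mu,\nu\in\PP(E)$, put
$$\W_2(\nu,\mu):=\inf\big\{\E\rho(\xi,\eta)^2:\ \xi\sim\nu,\ \eta\sim\mu\big\}^{1/2},$$
and let $H(\nu|\mu)$ be the relative entropy, which equals
$\int\log\frac{\dd\nu}{\dd\mu}\,\dd\nu$ for $\nu\ll\mu$ and is infinite otherwise. We
write $\T(\mu)\in[0,\infty]$ for the best constant $C$ in the transportation cost
inequality (TCI)
$$\W_2(\nu,\mu)^2\le C\,H(\nu|\mu),\qquad \nu\in\PP(E).$$

Talagrand \cite{T} found that $\T(\mu)=2$ for the standard Gaussian measure in every
dimension. Finiteness of $\T(\mu)$ gives dimension-free Gaussian concentration for
products of $\mu$, as well as the Poincar\'e inequality; see \cite{OV,V}. The TCI was
carried over to Wiener space in \cite{FU}, to diffusion processes in \cite{DGW}, and to
stochastic reaction diffusion equations in \cite{WuZ,KS,SZ1}. Wang and Zhang \cite{WZ}
treated random initial values. For Lipschitz coefficients and a bounded noise coefficient,
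they proved that the law of the solution on $[0,T]$ satisfies the TCI if and only if the
initial law does.

This leaves two questions. The constant in \cite{WZ} grows exponentially in $T$; can it be
chosen independent of $T$? And does the most natural initial law, the invariant measure,
satisfy the TCI? Apart from Gibbs measures, which are explicit, the results that we know
for stochastic PDEs require dissipativity strong enough to make solutions with the same
noise approach each other. See \cite{DDG,WuZ} for additive noise and the recent paper
\cite{SZ2} for multiplicative noise. On $\R^d$, with non-degenerate noise, dissipativity
at large distances can be enough: Monmarch\'e \cite{M} obtained the Poincar\'e inequality
and $\W_2$-contraction at high temperature, and Lu \cite{Lu} obtained log-Sobolev
inequalities and Wasserstein contraction for Langevin diffusions at every temperature.

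We answer both questions for systems which are neither contractive nor elliptic:
\begin{equation}\label{E}
\dd u_t=\Big\{\frac12\Delta u_t+b(u_t)\Big\}\dd t+\sum_{k=1}^Ng_k\,\dd W^k_t,
\qquad u_t|_{\partial\OO}=0.
\end{equation}
Here $u_t$ is an $\R^m$-valued function on a smooth bounded domain $\OO\subset\R^d$, the
drift $b$ is a polynomial satisfying
$\la Db(v)w,w\ra\le(a_0-a_1|v|^2)|w|^2$ with $a_1>0$, and the functions $g_k$ satisfy a
bracket condition. In the uniform norm, Theorem \ref{T3} gives the TCI for the invariant
measure, exponential $\W_2$-contraction up to a constant factor, and the equivalence of
\cite{WZ} with a constant independent of $T$. For instance, if $b(v)=q(v)-|v|^2v$ with $q$
\emph{any} polynomial map of degree at most two, then $m+d$ Brownian motions of
arbitrarily small amplitude suffice. We know of no earlier Talagrand or Poincar\'e
inequality for the invariant measures of such systems. The method also covers the 2D
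Navier--Stokes equation with the bounded force \eqref{NS}. Our constants come from
compactness arguments and are not explicit. We do not treat multiplicative noise, or the
Navier--Stokes equation with white-in-time forcing.

The ergodic theory of hypoelliptic stochastic PDEs is due to Hairer and Mattingly
\cite{HM1,HM2,HM3}; see also the weak Harris theorem of \cite{HMS}, and \cite{KNS} for
bounded forces. It gives spectral gaps in transport distances of order one. The couplings
behind such estimates may fail with probability of order $\rho(x,y)$, so they bound
$\W_2^2$ by $\rho(x,y)$, whereas the TCI calls for $\rho(x,y)^2$.

Our idea is to transport only the part of the kernel that contracts. Suppose that
$P\ge\alpha R$ for a kernel $R$ with a small Lipschitz constant. The split argument
converts a perturbation of $\mu P$ into a perturbation of $\mu$. We remove the latter
along $R$ and leave the rest of the kernel alone. This is cheap and multiplies the entropy
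by at most $1-\alpha$, so it can be repeated. For constant $R$, the entropy loss is the
classical consequence of Doeblin's condition \cite{DLM}. Summing transport costs along a
sequence of decreasing entropy is in the spirit of \cite{OV}. Related decompositions of
mixtures appear in \cite{CCN,Lu}, and \cite{Lu} also deduces contraction from a
time-uniform functional inequality.

Section 2 contains the general result. In Section 3 we verify its conditions for chains
driven by Gaussian noise and pass to the free path space. Sections 4 and 5 give the two
applications.

\section{A general result}

For a Markov kernel $P$ on a Polish space $(E,\rho)$, let
$$\T(P):=\sup_{x\in E}\T(P(x,\cdot)),\qquad
\Lip(P):=\sup_{x\ne y}\frac{\W_2(P(x,\cdot),P(y,\cdot))}{\rho(x,y)}.$$
We write $P\ge\alpha R$ if $P(x,\cdot)\ge\alpha R(x,\cdot)$ for all $x$. The following
standard facts will be used freely. Both $\W_2^2$ and $H$ are jointly convex, and $\W_2$
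is lower semicontinuous for weak convergence \cite{V}. Moreover,
$$\W_2(\nu P,\mu P)\le\Lip(P)\W_2(\nu,\mu),\qquad H(\nu P|\mu P)\le H(\nu|\mu).$$
An $L$-Lipschitz map increases $\T(\mu)$ by at most the factor $L^2$, and a bound on $\T$
passes to weak limits \cite[Lemmas 2.1 and 2.2]{DGW}.

Consider the following conditions.
\begin{itemize}
\item[{\bf(A1)}] $\T(P)<\infty$ and $\Lip(P)<\infty$.
\item[{\bf(A2)}] For every $\eta>0$ there exist $k\ge1$, $\alpha\in(0,1]$ and a Markov
kernel $R$ such that $P^k\ge\alpha R$ and $\Lip(R)\le\eta\sqrt\alpha$.
\item[{\bf(A3)}] There exist $r\ge1$, $\theta\in(0,1)$ and $c_0,\delta>0$ such that,
whenever $\rho(x,y)\le\delta$, some $\nu_{x,y}\in\PP(E)$ satisfies
$$\W_2(P^r(x,\cdot),\nu_{x,y})\le\theta\rho(x,y),\qquad
H(\nu_{x,y}|P^r(y,\cdot))\le c_0^2\rho(x,y)^2.$$
\end{itemize}
Condition (A1) is the one-step version of the hypotheses of \cite[Theorem 2.1]{WZ}.
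Condition (A2) includes both Doeblin's condition ($\Lip(R)=0$) and strict contractivity
($\alpha=1$). Condition (A3) is a local form of the asymptotic log-Harnack inequality of
\cite{X,BWY2}.

\begin{thm}\label{T1} Assume {\rm(A1)}.
\begin{itemize}
\item[$(1)$] If the property in {\rm(A2)} holds for $\eta=\frac14$, then
$\T_*:=\sup_{n\ge0}\T(P^n)<\infty$.
\item[$(2)$] Let $E$ be a geodesic space. Then {\rm(A2)} and {\rm(A3)} hold if and only if
there are $c,\lambda>0$ with
\begin{equation}\label{CT}\Lip(P^n)\le c\,\e^{-\lambda n},\qquad n\ge0.\end{equation}
In this case $P$ has a unique invariant probability measure $\pi$, and
$\T(\pi)\le\T_*<\infty$.
\end{itemize}
\end{thm}

The main step is the following lemma.

\begin{lem}\label{L1} Let $P\ge\alpha R$ with $\alpha\in(0,1]$, and let $\T(P)$,
$\Lip(R)$ and $\T(\mu)$ be finite. Then
$$\sqrt{\T(\mu P)}\le\frac2\alpha\sqrt{\T(P)}+\frac{2\Lip(R)}{\sqrt\alpha}\sqrt{\T(\mu)}.$$
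\end{lem}

\begin{proof} Write $P=\alpha R+(1-\alpha)R'$ with a Markov kernel $R'$. For
$\nu_0\in\PP(E)$ with $H(\nu_0|\mu)<\infty$, put
$$\nu':=\alpha\,\mu R+(1-\alpha)\,\nu_0R'.$$
The measures $\nu_0P$ and $\nu'$ share their second component, while $\nu'$ and $\mu P$
share their first. So convexity gives
\begin{equation}\label{ST}\begin{split}
\W_2(\nu_0P,\nu')^2&\le\alpha\W_2(\nu_0R,\mu R)^2
 \le\alpha\Lip(R)^2\,\T(\mu)H(\nu_0|\mu),\\
H(\nu'|\mu P)&\le(1-\alpha)H(\nu_0R'|\mu R')\le(1-\alpha)H(\nu_0|\mu).
\end{split}\end{equation}

Now let $\nu=f\cdot(\mu P)$ with $H(\nu|\mu P)<\infty$. We choose $\nu_0$ by splitting as
in \cite{BWY,WZ}:
$$f(y)\mu(\dd x)P(x,\dd y)=\nu_0(\dd x)Q_x(\dd y),\qquad \nu_0:=(Pf)\mu.$$
Then $\nu=\int Q_x\,\nu_0(\dd x)$, and the chain rule for entropy reads
$$H(\nu|\mu P)=H(\nu_0|\mu)+\int_EH(Q_x|P(x,\cdot))\,\nu_0(\dd x).$$
Hence $H(\nu_0|\mu)\le H(\nu|\mu P)$ and
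$$\W_2(\nu,\nu_0P)^2\le\int_E\W_2(Q_x,P(x,\cdot))^2\nu_0(\dd x)\le\T(P)H(\nu|\mu P).$$
Let $a:=\sqrt{\T(P)}+\Lip(R)\sqrt{\alpha\T(\mu)}$. Together with \eqref{ST}, these bounds
yield
$$\W_2(\nu,\nu')\le a\sqrt{H(\nu|\mu P)},\qquad H(\nu'|\mu P)\le(1-\alpha)H(\nu|\mu P).$$
Iterate the map $\nu\mapsto\nu'$, keeping $\mu$ fixed. By Pinsker's inequality the
iterates converge to $\mu P$ in total variation. The triangle inequality and lower
semicontinuity therefore give
$$\W_2(\nu,\mu P)\le a\sum_{j\ge0}(1-\alpha)^{j/2}\sqrt{H(\nu|\mu P)}
\le\frac{2a}\alpha\sqrt{H(\nu|\mu P)}.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
(1) Lemma \ref{L1} with $\alpha=1$ and $R=P$ shows by induction that $\T(P^n)<\infty$ for
each $n$. Applied to $P^k\ge\alpha R$ with $\Lip(R)\le\sqrt\alpha/4$, it gives
$$\sqrt{\T(P^{n+k})}\le\frac2\alpha\sqrt{\T(P^k)}+\frac12\sqrt{\T(P^n)},\qquad n\ge0.$$
Thus $\T_*<\infty$.

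(2) If \eqref{CT} holds, then (A2) and (A3) follow by taking $\alpha=1$, $R=P^k$ and
$\nu_{x,y}=P^r(y,\cdot)$ with $k,r$ large.

Conversely, assume (A2) and (A3), and put $\ell_n:=\Lip(P^n)<\infty$. The family
$\mathscr M:=\{P^j(y,\cdot):j\ge0,\ y\in E\}$ is stable under $\mu\mapsto\mu P$. Let
$\beta_n$ be the best constant in
$$\W_2(\nu P^n,\mu P^n)\le\beta_n\sqrt{H(\nu|\mu)},\qquad\mu\in\mathscr M,\ \nu\in\PP(E).$$
Since $P$ does not increase entropy, $\beta_{n+1}\le\beta_n\le\beta_0\le\sqrt{\T_*}$. If
$\rho(x,y)\le\delta$, then passing through $\nu_{x,y}P^n$ gives
$$\W_2(P^{n+r}(x,\cdot),P^{n+r}(y,\cdot))\le(\theta\ell_n+c_0\beta_n)\rho(x,y).$$
By subdividing a geodesic, this extends to all $x,y$. That is,
\begin{equation}\label{LB}\ell_{n+r}\le\theta\ell_n+c_0\beta_n.\end{equation}
In particular $\ell_*:=\sup_n\ell_n<\infty$.

Fix $\eta>0$ and take $k,\alpha,R$ from (A2). For $\mu\in\mathscr M$, apply \eqref{ST} to
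the kernel $P^k$, and compare $\nu_0P^{k+n}$ with $\mu P^{k+n}$ through $\nu'P^n$. We get
$$\beta_{n+k}\le\ell_*\eta\alpha\sqrt{\T_*}+\sqrt{1-\alpha}\,\beta_n.$$
Since $1-\sqrt{1-\alpha}\ge\alpha/2$, it follows that
$\lim_n\beta_n\le2\eta\ell_*\sqrt{\T_*}$. But $\ell_*$ and $\T_*$ do not depend on $\eta$,
so $\beta_n\to0$. Then \eqref{LB} gives $\ell_n\to0$, and \eqref{CT} follows from
$\ell_{n+j}\le\ell_n\ell_j$.

Finally, $P(x,\cdot)$ has a finite second moment, as one sees by applying the TCI to its
normalized restriction to a ball. So the distances
$$\W_2(P^{n+1}(x,\cdot),P^n(x,\cdot))\le\ell_n\W_2(P(x,\cdot),\delta_x)$$
are summable, and $P^n(x,\cdot)$ converges in $\W_2$. By \eqref{CT}, the limit $\pi$ does
not depend on $x$ and is invariant. Hence it is the only invariant probability measure,
and $\T(\pi)\le\T_*$.
\end{proof}

\section{TCI for chains driven by Gaussian noise}

Let $X$ be a nonempty closed convex subset of a separable Banach space $E$. Let $\gamma$
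be a centered Gaussian measure with full support on a separable Banach space $\Omega$, and
let $\HH$ be its Cameron--Martin space. Equip $F:=C([0,1];E)$ with the uniform norm. Let
$\Psi:E\times\Omega\to F$ be continuous with $\Psi_0(x,\omega)=x$, and suppose that
$\Phi:=\Psi_1$ is of class $C^1$ and maps $X\times\Omega$ into $X$. Its partial
derivatives are denoted by $D_1\Phi$ and $D_2\Phi$.

Given independent $u_0\sim\mu\in\PP(X)$ and $\omega_1,\omega_2,\dots\sim\gamma$, define
$$u_{j-1+t}:=\Psi_t(u_{j-1},\omega_j),\qquad j\ge1,\ t\in[0,1].$$
Let $P$ be the kernel of the chain $(u_j)_{j\ge0}$ on $X$. Let $P^\mu_n$ be the law of
$(u_t)_{t\in[0,n]}$ on the free path space $C([0,n];E)$ with the distance
\begin{equation}\label{RN}
\rho_n(\xi,\eta):=\Big(\sum_{j=1}^n\sup_{t\in[j-1,j]}\|\xi_t-\eta_t\|^2\Big)^{1/2}.
\end{equation}
This distance dominates both the uniform distance and the $L^2([0,n];E)$ distance. We make
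the following assumptions.
\begin{itemize}
\item[{\bf(B1)}] For some $L\ge1$ we have $\|D_1\Phi\|\le L$ on $X\times\Omega$, and
$$\|\Psi(x,\omega)-\Psi(y,\omega+h)\|_F\le L(\|x-y\|+|h|_\HH),
\quad x,y\in X,\ \omega\in\Omega,\ h\in\HH.$$
\item[{\bf(B2)}] $\Phi(X\times B)$ is relatively compact for each compact
$B\subset\Omega$. At each point of $X\times\Omega$, $D_1\Phi$ is a norm limit of finite
rank operators.
\item[{\bf(B3)}] For each $x\in X$, the operator $D_2\Phi(x,\omega)$ has dense range for
$\gamma$-a.e.\ $\omega$.
\item[{\bf(B4)}] For each $\delta>0$ there are $r\ge1$ and
$\bar\omega_1,\dots,\bar\omega_r\in\Omega$ such that
$\Phi(\cdot,\bar\omega_r)\circ\cdots\circ\Phi(\cdot,\bar\omega_1)$ maps $X$ into a set of
diameter less than $\delta$.
\end{itemize}
These are close to the hypotheses under which exponential mixing is proved in \cite{KNS}.

\begin{thm}\label{T2} Assume {\rm(B1)--(B4)}. Then $P$ satisfies \eqref{CT} and has a
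unique invariant probability measure $\pi$, with $\T(\pi)<\infty$. Moreover, for some
constant $c$,
\begin{equation}\label{FP}
\T(\mu)\le\T(P^\mu_n)\le c\,(1+\T(\mu)),\qquad n\ge1,\ \mu\in\PP(X).
\end{equation}
\end{thm}

As in \cite{HM1,KNS}, we compensate for a change of the initial value by a finite
dimensional change of the noise. We need the compensation to act on a whole ball of
initial values at once.

\begin{lem}\label{L2} Assume {\rm(B1)--(B3)}. Let $K\subset X$ be compact and
$\vv\in(0,1)$. There exist $\delta,M>0$ and, for each $x\in K$, a Borel set
$G_x\subset\Omega$ with $\gamma(G_x)\ge1-\vv$ and a continuous map
$A_x:\Omega\to\mathscr L(E,\HH)$ bounded by $M$, with the following properties. The pair
$(G_x,A_x)$ is constant on each piece of a finite Borel partition of $K$. For $y$ in
$X_x:=\{y\in X:\|y-x\|\le\delta\}$, the transformations
$$\Theta_{x,y}(\omega):=\omega+A_x(\omega)(y-x)$$
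satisfy:
\begin{itemize}
\item[\rm(a)] $y\mapsto\Phi(y,\Theta_{x,y}(\omega))$ is $L$-Lipschitz on $X_x$ for every
$\omega$, and $\vv$-Lipschitz for $\omega\in G_x$;
\item[\rm(b)] $(1_{G_x}\gamma)\circ\Theta_{x,y}^{-1}\le2\gamma$;
\item[\rm(c)] $H(\gamma\circ\Theta_{x,y}^{-1}|\gamma)\le M\|x-y\|^2$.
\end{itemize}
\end{lem}

\begin{proof} By compactness, it suffices to find one pair $(G,A)$ which works for all $x$
near a given $x_0\in K$. Let $\HH_0$ consist of those $h\in\HH$ whose Wiener integral
$\hat h$ is a continuous linear functional on $\Omega$. This space is dense in $\HH$, and
hence in $\Omega$. For a bounded finite rank operator $\Lambda:E\to\HH_0$, consider the
open set
$$O_\Lambda:=\{\omega:\|D_1\Phi(x_0,\omega)+D_2\Phi(x_0,\omega)\Lambda\|<\vv\}.$$
If $D_2\Phi(x_0,\omega)$ has dense range, then $\omega$ lies in some $O_\Lambda$. Indeed,
approximate $D_1\Phi(x_0,\omega)$ by a finite sum $\sum_i\zeta_i(\cdot)f_i$, approximate
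each $f_i$ by $-D_2\Phi(x_0,\omega)h_i$ with $h_i\in\HH_0$, and take
$\Lambda=\sum_i\zeta_i(\cdot)h_i$.

So countably many of the sets $O_\Lambda$ cover a set of full measure. By inner regularity
there are finitely many disjoint nonempty compact sets $B_i\subset O_{\Lambda_i}$ whose
union $G$ has measure at least $1-\vv$. Choose $s>0$ so that the $s$-neighborhoods $B_i'$
of the $B_i$ are disjoint and
$$\|D_1\Phi(y,\omega)+D_2\Phi(y,\omega)\Lambda_i\|<\vv,
\qquad\|y-x_0\|\le s,\ \omega\in B_i'.$$
Put $\chi_i:=(1-2s^{-1}{\rm dist}(\cdot,B_i))^+$ and $A:=\sum_i\chi_i\Lambda_i$. Let
$\|x-x_0\|<s/2$, and take $\delta\le s/2$ so small that $\|\Lambda_iv\|_\Omega<s/2$
whenever $\|v\|\le\delta$.

(a) If $\chi_i(\omega)>0$, then $\Theta_{x,y}(\omega)\in B_i'$, and the derivative in $y$
equals
$$(1-\chi_i(\omega))D_1\Phi+\chi_i(\omega)(D_1\Phi+D_2\Phi\,\Lambda_i),$$
evaluated at $(y,\Theta_{x,y}(\omega))$. If all $\chi_i(\omega)$ vanish, it equals
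$D_1\Phi$. Since $X_x$ is convex and $\chi_i=1$ on $B_i$, (a) follows.

(b) On $B_i$, the map $\Theta_{x,y}$ is the translation by $h_i:=\Lambda_i(y-x)$, and the
sets $B_i+h_i\subset B_i'$ are disjoint. For small $\delta$, the Cameron--Martin density
$\exp(\hat h_i-|h_i|_\HH^2/2)$ is at most $2$ on the bounded set $B_i'$.

(c) Let $e_1,\dots,e_q\in\HH_0$ be an orthonormal basis of the span of the ranges of the
$\Lambda_i$, and write $\omega=\omega'+\sum_l\xi_le_l$ with $\xi_l=\hat e_l(\omega)$. Then
$\xi$ is standard Gaussian in $\R^q$ and independent of $\omega'$. The map $\Theta_{x,y}$
preserves $\omega'$. For fixed $\omega'$ it acts as $\xi\mapsto\xi+U(\xi)$, where $U$ and
its Lipschitz constant are bounded by $c\|x-y\|$, uniformly in $\omega'$. For
$c\delta\le\frac12$ this is a bi-Lipschitz homeomorphism of $\R^q$. By a change of
variables and Gaussian integration by parts, the entropy in (c) equals
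\begin{align*}
&\E\Big[\la\xi,U\ra+\frac12|U|^2-\log\det(I+\nabla U)\Big]\\
&\qquad=\E\Big[\frac12|U|^2+{\rm tr}\,\nabla U-\log\det(I+\nabla U)\Big]\le c'\|x-y\|^2.
\qedhere\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Contraction of the laws at fixed times does not provide a coupling of paths. We therefore
apply Theorem \ref{T1} to a chain which remembers its past. Let
$\tilde X:=X\times\ell^1(F)$, with distance
$\tilde\rho((x,z),(y,z')):=\|x-y\|+\|z-z'\|_{\ell^1}$. This is a geodesic Polish space.
For $\kappa\in(0,\frac14]$, to be fixed in step (2), let $\tilde P$ be the kernel of the
random map
$$(x,z)\longmapsto\big(\Phi(x,\omega),\ \kappa\,(\Psi(x,\omega),z_1,z_2,\dots)\big),
\qquad\omega\sim\gamma.$$
Suppose that two trajectories start from $(x,z)$ and $(y,z')$, possibly with different
noises. Denote their $X$-components by $x_j,y_j$, and the distance in $F$ between their
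pieces on $[j-1,j]$ by $d_j$. After $n$ steps their distance is
\begin{equation}\label{DN}
\|x_n-y_n\|+\sum_{j=1}^n\kappa^{n-j+1}d_j+\kappa^n\|z-z'\|_{\ell^1}.
\end{equation}

(1) \emph{Condition {\rm(A1)}.} Using the same noise, we get $\Lip(\tilde P)\le2L$. By
\cite{FU}, for any $\gamma'\in\PP(\Omega)$ of finite entropy there is a coupling
$(\omega',\omega)$ of $\gamma'$ and $\gamma$ with
$\E|\omega'-\omega|_\HH^2\le2H(\gamma'|\gamma)$. A measure absolutely continuous with
respect to $\tilde P((x,z),\cdot)$ is the image of some $\gamma'$ with the same relative
entropy. So (B1) gives $\T(\tilde P)\le8L^2$.

(2) \emph{Condition {\rm(A3)}.} Choose $\vv\in(0,1)$ with
$\vv^2L^2+2\vv L^4\le\frac1{16}$, and a compact set $B$ with $\gamma(B)\ge1-\vv$. Apply
Lemma \ref{L2} to $K:=\overline{\Phi(X\times B)}$. Let $\|x-y\|\le\delta/L$. Drive $(x,z)$
by $(\omega_1,\omega_2)\sim\gamma^{\otimes2}$, and $(y,z')$ by $(\omega_1,\omega_2')$,
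where
$$\omega_2':=\Theta_{x_1,y_1}(\omega_2)\ \text{ if }\omega_1\in B,\qquad
\omega_2':=\omega_2\ \text{ otherwise}.$$
This makes sense because $\|x_1-y_1\|\le L\|x-y\|\le\delta$. By (a), we always have
$\|x_2-y_2\|\le L^2\|x-y\|$, and $\|x_2-y_2\|\le\vv L\|x-y\|$ with probability at least
$1-2\vv$. Hence $\E\|x_2-y_2\|^2\le\frac1{16}\|x-y\|^2$. Also $d_1\le L\|x-y\|$ and
$d_2\le(1+M)L^2\|x-y\|$. We now fix
$$\kappa:=\frac1{4(M+2)L^2}.$$
Then the $L^2$ norm of \eqref{DN} for $n=2$ is at most
$\frac12\tilde\rho((x,z),(y,z'))$. By (c), the law of $(\omega_1,\omega_2')$ has entropy at
most $ML^2\|x-y\|^2$ relative to $\gamma^{\otimes2}$. So the law of the second trajectory
at time $2$ verifies (A3), with $r=2$ and $\theta=\frac12$.

(3) \emph{Condition {\rm(A2)}.} Choose a new compact set $B$ with $\gamma(B)\ge\frac34$,
and apply Lemma \ref{L2} to $K:=\overline{\Phi(X\times B)}$ with $\vv=\frac14$. From now
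on $\delta,M,G_x,\Theta_{x,y}$ refer to this choice. By (B4) and the compactness of $K$,
there is a nonempty open set $O\subset\Omega^r$ of noise sequences which map $K$ into a set
of diameter less than $\delta/L$. Put $n_0:=r+2$ and $O_0:=B\times O\times B$. Then
$\alpha_0:=\gamma^{\otimes n_0}(O_0)>0$, and every noise sequence in $O_0$ maps all of $X$
into a subset of $K$ of diameter at most $\delta$.

We construct a reference trajectory $x_j=\Phi(x_{j-1},\omega_j)$ from a fixed $x_0\in X$.
Sample $(\omega_1,\dots,\omega_{n_0})$ from $\gamma^{\otimes n_0}$ conditioned on $O_0$.
For $j\ge n_0$, given the past, sample $\omega_{j+1}$ from $\gamma$ conditioned on
$B\cap G_{x_j}$. This set has measure at least $\frac12$, and $x_j\in K$ for all
$j\ge n_0$.

For each $y\in X$, define $y_0:=y$ and $y_j:=\Phi(y_{j-1},\omega_j^y)$, where
$$\omega_j^y:=\omega_j\quad(j\le n_0),\qquad
\omega_{j+1}^y:=\Theta_{x_j,y_j}(\omega_{j+1})\quad(j\ge n_0).$$
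By (a) and induction, $\|y_j-x_j\|\le\delta$ for $j\ge n_0$, so the definition is
meaningful. For two starting points $y,y'$, (a) and (B1) give
$$\|y_j-y_j'\|\le(4L)^{n_0}4^{-j}\|y-y'\|,\qquad
d_{j+1}\le L(1+M)\|y_j-y_j'\|,\qquad j\ge0.$$
For $n\ge n_0$, let $R_n((y,z),\cdot)$ be the law at time $n$ of the trajectory in
$\tilde X$ which starts at $(y,z)$ and is driven by $(\omega_j^y)$. Since
$\kappa\le\frac14$, \eqref{DN} implies
$$\Lip(R_n)\le c_1(n+1)4^{-n}$$
with $c_1$ independent of $n$.

On the other hand, by (b), the conditional law of $\omega_{j+1}^y$ given
$\omega_1,\dots,\omega_j$ is at most $4\gamma$ for $j\ge n_0$. So the law of
$(\omega_1^y,\dots,\omega_n^y)$ is at most $\alpha_0^{-1}4^n\gamma^{\otimes n}$. Therefore
$\tilde P^n\ge\alpha_nR_n$ with $\alpha_n:=\alpha_04^{-n}$, and
$$\frac{\Lip(R_n)}{\sqrt{\alpha_n}}\le\frac{c_1(n+1)}{2^n\sqrt{\alpha_0}}\longrightarrow0.$$
This proves (A2).

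(4) By Theorem \ref{T1}, $\tilde P$ satisfies \eqref{CT} and
$\T_*:=\sup_n\T(\tilde P^n)<\infty$. Projecting onto $X$, we see that $P$ satisfies (A1)
and \eqref{CT}. So Theorem \ref{T1}(2) gives the assertions about $\pi$.

The first inequality in \eqref{FP} holds because $\xi\mapsto\xi_0$ is $1$-Lipschitz. For
the second, we use the following case of \cite[Theorem 2.5]{DGW}. If a Markov chain has
initial law $\mu_0$ and kernel $Q$, with $\T(\mu_0)\vee\T(Q)\le c$ and
$\Lip(Q)\le\frac12$, then the joint law of its first $j$ states satisfies $\T\le4c$ for
the $\ell^2$ product distance, for every $j$.

Choose $l$ with $\Lip(\tilde P^l)\le\frac12$, and take $Q=\tilde P^l$ and
$\mu_0=\mu\otimes\delta_0$. For $1\le i\le l$, the piece of $u$ on $[jl-i,jl-i+1]$ is
$\kappa^{-i}$ times the $i$-th memory coordinate at time $jl$. So the sequence of pieces
making up $(u_t)_{t\in[0,n]}$ is a $\kappa^{-l}$-Lipschitz function of this chain, for the
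$\ell^2$ product distances. By \eqref{RN}, we conclude that
$\T(P_n^\mu)\le4\kappa^{-2l}(\T(\mu)\vee\T_*)$.
\end{proof}

\section{TCI for reaction diffusion systems with finitely many Brownian motions}

Let $\OO\subset\R^d$ be a bounded domain with smooth boundary, and let
$$E:=\{f\in C(\bar\OO;\R^m):f|_{\partial\OO}=0\},\qquad\|f\|:=\sup_{x\in\OO}|f(x)|.$$
We consider mild solutions of \eqref{E}, where $g_1,\dots,g_N\in E\cap C^2(\bar\OO;\R^m)$,
the $W^k$ are independent real Brownian motions, and $u_0$ is independent of them. Our
assumptions are as follows.
\begin{itemize}
\item[{\bf(H1)}] $b:\R^m\to\R^m$ is a polynomial map, of degree $p$, and for some
$a_0,a_1>0$,
$$\la Db(v)w,w\ra\le(a_0-a_1|v|^2)|w|^2,\qquad v,w\in\R^m.$$
\item[{\bf(H2)}] Let $\GG$ be the smallest linear space which contains $g_1,\dots,g_N$ and
is invariant under all the maps $\phi\mapsto D^pb(g_{k_1},\dots,g_{k_{p-1}},\phi)$. Then
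$\GG$ is dense in $E$.
\end{itemize}
Here $D^pb$ is a constant $p$-linear map, applied pointwise in $x$. Condition (H2) is a
H\"ormander condition of the type used in \cite{BM,HM3}. There is no restriction on the
size of $a_0$ or of the $g_k$. Let $P_t$ be the Markov semigroup of \eqref{E}, and let
$P_n^\mu$ be the law of $(u_t)_{t\in[0,n]}$ with $u_0\sim\mu$, under the distance
\eqref{RN}.

\begin{thm}\label{T3} Assume {\rm(H1)} and {\rm(H2)}. There exist $c,\lambda>0$ such that
the following hold.
\begin{itemize}
\item[$(1)$] $\W_2(\nu P_t,\mu P_t)\le c\,\e^{-\lambda t}\W_2(\nu,\mu)$ for all $t\ge0$
and $\mu,\nu\in\PP(E)$.
\item[$(2)$] $P_t$ has a unique invariant probability measure $\pi$, and
$$\W_2(\nu,\pi)^2\le c\,H(\nu|\pi),\qquad\nu\in\PP(E).$$
\item[$(3)$] $\T(\mu)\le\T(P_n^\mu)\le c\,(1+\T(\mu))$ for all $n\ge1$ and $\mu\in\PP(E)$.
\end{itemize}
\end{thm}

In particular, the stationary solution and all solutions with deterministic initial values
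satisfy the TCI in the uniform distance on $[0,T]\times\bar\OO$, with one constant for all
$T$. By the usual linearization, (2) also gives
${\rm Var}_\pi(f)\le\frac c2\,\pi(\|Df\|_{E^*}^2)$ for $f\in C_b^1(E)$.

Let $\Omega:=\{\omega\in C([0,1];\R^N):\omega_0=0\}$, with the Wiener measure $\gamma$. To
check (B3) we use a pathwise lemma. It is a simple variant of the non-adapted arguments of
\cite{MP,BM}, based on the roughness of Brownian paths as in \cite{FS}.

\begin{lem}\label{L3} For $\gamma$-a.e.\ $\omega$, the following holds for all finite sums
$G(s,y)=\sum_ic_i(s)\theta_i(y)$ with $c_i$ locally $\frac34$-H\"older on $(0,1)$ and
$\theta_i\in C^\infty(\R^N)$. If $G(s,\omega_s)=0$ for all $s\in(0,1)$, then every partial
derivative of $G$ in $y$, of any order, vanishes at $(s,\omega_s)$ for all $s\in(0,1)$.
\end{lem}

\begin{proof} By scaling and Blumenthal's zero-one law, almost every $\omega$ has this
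property: for all rational $s\in(0,1)$ and $k\le N$, there is a sequence $h\downarrow0$
along which $h^{-1/2}(\omega_{s+h}-\omega_s)$ tends to the $k$-th basis vector of $\R^N$.
Along this sequence,
$$0=G(s+h,\omega_{s+h})-G(s,\omega_s)
=O(h^{3/4})+\sqrt h\,\big(\partial_{y_k}G(s,\omega_s)+o(1)\big).$$
So $\partial_{y_k}G(s,\omega_s)=0$ for rational $s$, and for all $s$ by continuity. As
$\partial_{y_k}G$ has the same form as $G$, the argument can be repeated.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
We verify (B1)--(B4) with $X=E$. The Dirichlet heat semigroup $S_t$ of $\frac12\Delta$ is a
contraction on $C(\bar\OO;\R^m)$, and for $t\in(0,1]$ and $h>0$ it satisfies the standard
estimates
\begin{equation}\label{HK}
\|\nabla S_t\phi\|\le ct^{-1/2}\|\phi\|,\qquad
\|S_{t+h}\phi-S_t\phi\|\le c(h/t)^{3/4}\|\phi\|.
\end{equation}
Write $gy:=\sum_kg_ky_k$ for $y\in\R^N$. For $f\in E$ and $\omega\in\Omega$, define
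$\Psi(f,\omega):=u$ by
\begin{equation}\label{MV}
u_t=v_t+g\omega_t,\qquad
v_t=S_tf+\int_0^tS_{t-s}\Big\{b(u_s)+\frac12\Delta g\,\omega_s\Big\}\dd s.
\end{equation}
For $\omega\sim\gamma$, this is the mild solution of \eqref{E}.

(1) \emph{Condition {\rm(B1)}.} Let $V(t,x)$ be a continuous matrix function with
$\la Vw,w\ra\le a(t,x)|w|^2$, and let $J_{s,t}$ be the evolution operator of
$\partial_tw=\frac12\Delta w+Vw$ with Dirichlet boundary condition. The Feynman--Kac
formula gives
\begin{equation}\label{FK}
|J_{s,t}\phi(x)|\le\|\phi\|\,
\E\Big[1_{\{\tau_x>t-s\}}\exp\int_0^{t-s}a(t-r,x+\beta_r)\,\dd r\Big],
\end{equation}
where $\beta$ is a Brownian motion in $\R^d$ and $\tau_x$ is the exit time of $x+\beta$
from $\OO$. Write $b(u)=b(g\omega)+Vv$ with $V=\int_0^1Db(g\omega+\theta v)\dd\theta$. By
(H1) and \eqref{FK}, the local solution of \eqref{MV} is bounded in terms of $\|f\|$ and
$\|\omega\|_\infty$, so it exists on $[0,1]$. The implicit function theorem shows that
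$\Psi$ is $C^1$.

From now on, $J$ corresponds to $V_t=Db(u_t)$. Differentiating \eqref{MV}, we get
\begin{equation}\label{DP}
D_1\Psi_t=J_{0,t},\qquad D_2\Psi_t\,h=\int_0^tJ_{s,t}\,g\dot h_s\,\dd s\quad(h\in\HH).
\end{equation}
Since $\|J_{s,t}\|\le\e^{a_0}$, (B1) follows.

(2) \emph{Condition {\rm(B2)}.} Let $w:=\Psi(f,\omega)-\Psi(0,\omega)$. By (H1) and the
inequality $\int_0^1|y+\theta w|^2\dd\theta\ge|w|^2/12$,
$$\partial_t|w|^2\le\frac12\Delta|w|^2+2a_0|w|^2-\frac{a_1}6|w|^4.$$
The maximum principle gives $\|w_t\|^2\le6a_1^{-1}(2a_0+t^{-1})$, whatever $f$ is.
Restarting \eqref{MV} at time $\frac14$ and using \eqref{HK}, we find that for each $R>0$,
\begin{equation}\label{EQ}
\big\{v|_{[\frac12,1]\times\bar\OO}:\ f\in E,\ \|\omega\|_\infty\le R\big\}
\ \text{ is bounded and equicontinuous}.
\end{equation}
So $\Phi(E\times B)$ is relatively compact for bounded $B$. By Duhamel's formula and
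\eqref{HK}, $J_{0,1}$ maps the unit ball of $E$ into a bounded subset of
$C^1(\bar\OO;\R^m)$, and hence is compact. As $E$ has the approximation property, (B2)
holds.

(3) \emph{Condition {\rm(B3)}.} Let $f\in E$, and let $\omega$ be as in Lemma \ref{L3}.
Suppose that $\zeta\in E^*$ annihilates the range of $D_2\Phi(f,\omega)$. For $s<1$, put
$\zeta_s:=\zeta\circ J_{s,1}$, a functional on $C(\bar\OO;\R^m)$. From \eqref{HK},
\eqref{MV} and
$$J_{s,1}=S_{1-s}+\int_s^1J_{r,1}V_rS_{r-s}\,\dd r,$$
both $\zeta_s$ and $v_s$ are locally $\frac34$-H\"older in norm on $(0,1)$. For
$\phi\in E\cap C^2(\bar\OO;\R^m)$, variation of constants gives
\begin{equation}\label{AD}
\zeta_s(\phi)=\zeta(\phi)+\int_s^1\zeta_r\Big(\frac12\Delta\phi+Db(u_r)\phi\Big)\dd r.
\end{equation}

Call such a $\phi$ \emph{null} if $\zeta_s(\phi)=0$ for all $s\in(0,1)$. By \eqref{DP},
each $g_k$ is null. If $\phi$ is null, then by \eqref{AD} the polynomial
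$$G(s,y):=\zeta_s\Big(\frac12\Delta\phi+Db(v_s+gy)\phi\Big)$$
vanishes at $y=\omega_s$ for all $s\in(0,1)$. Its coefficients are locally
$\frac34$-H\"older. Taking $p-1$ derivatives in Lemma \ref{L3}, we see that
$D^pb(g_{k_1},\dots,g_{k_{p-1}},\phi)$ is null. Thus every element of $\GG$ is null.
Letting $s\uparrow1$ in \eqref{AD}, we get $\zeta=0$ on $\GG$, and so $\zeta=0$ by (H2).
The Hahn--Banach theorem now gives (B3).

(4) \emph{Condition {\rm(B4)}.} We show that a large and rapidly oscillating noise path
turns $\Phi$ into a contraction. By (H2), the $g_k$ have no common zero in $\OO$. By
Fubini's theorem there is therefore $y\in\R^N$ such that $\bar g:=gy\ne0$ almost
everywhere in $\OO$. Take $\omega_t=Ry\sin(nt)$, and extend $v$ and $\bar g$ by zero
outside $\OO$. Then
$$|u_t|^2\ge\frac{R^2}2|\bar g|^2\big(1-\cos(2nt)\big)+2R\la v_t,\bar g\ra\sin(nt).$$
Fix $R$ and a continuous path $\beta$. By \eqref{EQ}, the functions
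$$r\mapsto|\bar g|^2(x+\beta_r),\qquad r\mapsto\la v_{1-r},\bar g\ra(x+\beta_r)$$
on $[0,\frac12]$ form a bounded equicontinuous family as $f,n,x$ vary. The
Riemann--Lebesgue lemma holds uniformly on such a family. Hence
$$\int_0^{1/2}|u_{1-r}(x+\beta_r)|^2\dd r
\ge\frac{R^2}2\int_0^{1/2}|\bar g(x+\beta_r)|^2\dd r-\vv_n(\beta),$$
where $\vv_n(\beta)$ does not depend on $f$ or $x$, is bounded uniformly in $n$ and
$\beta$, and tends to zero as $n\to\infty$.

Use \eqref{FK} with $a=a_0-a_1|u|^2$, then dominated convergence, and then the Markov
property of $\beta$ at time $\frac14$, when its density is bounded. We obtain
$$\limsup_{n\to\infty}\,\sup_{f\in E}\|J_{0,1}\|\le
c\int_\OO\E\exp\Big(-\frac{a_1R^2}2\int_0^{1/4}|\bar g(x+\beta_r)|^2\dd r\Big)\dd x,$$
with $c$ independent of $R$. The right side tends to zero as $R\to\infty$, because
$\bar g$ is continuous and nonzero almost everywhere in $\OO$. So for some $\bar\omega$,
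the map $\Phi(\cdot,\bar\omega)$ is $\frac12$-Lipschitz. Its image is bounded by step (2),
and iterating it proves (B4).

(5) Theorem \ref{T2} now gives assertion (3), as well as assertions (1) and (2) for the
chain with kernel $P_1$. Since $\Lip(P_t)\le\e^{a_0}$ for $t\le1$, assertion (1) holds for
all $t$. Finally, $\pi P_t$ is invariant for $P_1$, so it equals $\pi$.
\end{proof}

We conclude this section with a class of examples. Let
$$b(v)=q(v)-|v|^2v,$$
where $q:\R^m\to\R^m$ is any polynomial map of degree at most two. Then (H1) holds with
$a_1=\frac12$. Let $\psi>0$ be the first Dirichlet eigenfunction of $\OO$, and let
$e_1,\dots,e_m$ be the standard basis of $\R^m$. Take as the $g_k$ arbitrary nonzero
multiples of the $m+d$ functions
$$\psi e_i\quad(1\le i\le m),\qquad x_j\psi e_1\quad(1\le j\le d).$$
We have
$$D^3b(v_1,v_2,v_3)=-2\big(\la v_1,v_2\ra v_3+\la v_1,v_3\ra v_2+\la v_2,v_3\ra v_1\big).$$
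So $\GG$ contains $\theta\psi e_i$ for every $i$ and every $\theta$ in the algebra
generated by $\psi^2,x_1\psi^2,\dots,x_d\psi^2$. This algebra separates the points of
$\OO$ and has no common zero there. By the Stone--Weierstrass theorem, (H2) holds.

Thus Theorem \ref{T3} applies to the Allen--Cahn equation $b(v)=av-v^3$ on an interval,
for every $a\in\R$, with two Brownian motions. It also applies to non-gradient systems,
such as the one in which $q$ is the Lorenz vector field.

\section{TCI for the Navier--Stokes equation with a bounded force}

Let $E$ be the space of mean zero functions in $L^2(\R^2/2\pi\mathbb Z^2)$, let
$\mathscr K$ be the Biot--Savart operator, and put
$Q(w,w'):=\mathscr Kw\cdot\nabla w'+\mathscr Kw'\cdot\nabla w$. For a viscosity $\nu>0$,
consider the vorticity equation
\begin{equation}\label{NS}
\partial_tw=\nu\Delta w-\frac12Q(w,w)
+\sum_{k=1}^Ng_k\tanh\big(W^k_t-W^k_{\lfloor t\rfloor}\big),
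\end{equation}
where $g_1,\dots,g_N\in E$ are trigonometric polynomials. The force is bounded, and its
restrictions to the intervals $[j,j+1)$ are independent and identically distributed up to
the time shift. We assume:
\begin{itemize}
\item[{\bf(H3)}] The smallest linear space which contains the $g_k$ and is invariant under
all the maps $Q(g_k,\cdot)$ is dense in $E$.
\end{itemize}
By \cite{HM1}, this holds for any nonzero multiples of the four functions $\cos x_1$,
$\sin x_1$, $\cos(x_1+x_2)$ and $\sin(x_1+x_2)$. By the enstrophy inequality, the ball
$X:=\{w\in E:\|w\|\le R\}$ is invariant for every $R\ge\nu^{-1}\sum_k\|g_k\|$.

\begin{thm}\label{T4} Assume {\rm(H3)}. For every $\nu>0$ and every such $R$, all
conclusions of Theorem \ref{T2} hold for \eqref{NS} on $X$. In particular, the stationary
measure of the chain $(w_j)_{j\ge0}$ satisfies the TCI in the $L^2$ norm of the vorticity.
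\end{thm}

\begin{proof} Let $(\Omega,\gamma)$ be as in Section 4, and let $\Psi(w_0,\omega)$ be the
solution on $[0,1]$ with force $\sum_kg_k\tanh(\omega_t^k)$. We use the standard regularity
theory of the two-dimensional equation; see \cite{KSh}. The solution depends smoothly on
the initial value and the force, with derivatives bounded on bounded sets. At time $1$, the
solution map and its linearization send bounded sets into bounded subsets of $H^1$. Since
$\tanh$ is bounded with bounded derivatives, (B1) and (B2) follow. For $\omega=0$ we have
$\|w_1\|\le\e^{-\nu}\|w_0\|$, which gives (B4).

To check (B3), take $\omega$ as in Lemma \ref{L3}, and let $\zeta\in E$ be orthogonal to
the range of $D_2\Phi(w_0,\omega)$. Let $J_{s,t}$ be the evolution operator of
$\nu\Delta-Q(w_t,\cdot)$, and put $\zeta_s:=J_{s,1}^*\zeta$. By parabolic regularity, $w_s$
and $\zeta_s$ are $C^1$ on $(0,1)$ with values in every Sobolev space. So is
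$\partial_s\zeta_s$, by the adjoint equation. Call a mean zero trigonometric polynomial
$\phi$ null if $\la\zeta_s,\phi\ra=0$ on $(0,1)$. Since
$$D_2\Phi(w_0,\omega)h=\sum_k\int_0^1J_{s,1}g_k\,\tanh'(\omega_s^k)\,h_s^k\,\dd s$$
and $\tanh'>0$, each $g_k$ is null. If $\phi$ is null, differentiating in $s$ gives
$$\la\zeta_s,\nu\Delta\phi-Q(w_s,\phi)\ra=0.$$
Differentiating once more and using \eqref{NS}, we obtain
$$c(s)-\sum_k\tanh(\omega_s^k)\,\la\zeta_s,Q(g_k,\phi)\ra=0,$$
where
$$c(s):=\la\partial_s\zeta_s,\nu\Delta\phi-Q(w_s,\phi)\ra
-\Big\la\zeta_s,Q\Big(\nu\Delta w_s-\frac12Q(w_s,w_s),\phi\Big)\Big\ra$$
is $C^1$ on $(0,1)$. By Lemma \ref{L3}, each $Q(g_k,\phi)$ is null. Now (H3) gives
$\zeta_s=0$ on $(0,1)$, and $\zeta=0$ follows on letting $s\uparrow1$. So (B3) holds, and
Theorem \ref{T2} applies.
\end{proof}

\end{document}
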